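# Multi-Marginal Couplings at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of a Markov chain can be coupled so that, at every time, they have met with the largest possible probability. For $C$ copies, Phan, Flamich, Khisti and Asoodeh score a coupling by its expected number of distinct values and study the minimum of this score at one time. We ask whether a single coupling of trajectories can stay close to the minimum at all times. Exact simultaneous optimality already fails for three chains. We prove that the worst-case loss is a factor $(\frac1{16}+o(1))(\log_2 C)^2$. The upper bound holds for every kernel on a standard Borel space and uses shared trees that branch backward in time. The lower bound holds for finite Metropolis–Hastings chains, even if the coupling is allowed an arbitrary prescribed delay.

## 1 Introduction

Coupled Markov chains are a standard tool for proving and diagnosing convergence. For two chains, the limits of the method are known exactly. The theorem of Griffeath [1], developed by Pitman [2] and Goldstein [3], gives one coupling whose probability of not having met by time $t$ equals the total-variation distance at time $t$, for every $t$. Thus doing well early never conflicts with doing well late.

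With many chains, coalescence happens in stages. Phan et al. [4] measure it by the expected number of distinct states, and give bounds and algorithms for minimizing this number over couplings of $C$ given distributions. Applied to the laws of the chains at time $t$, their objective gives a benchmark $\mathbf G_t^*$. Each $t$ has its own optimizer, however, and an actual simulation must use one coupling throughout. How closely can one coupling follow the whole curve $t\mapsto\mathbf G_t^*$?

We answer this question, including the leading constant. Logarithms written $\log$ have base two. Our contributions are:

1. In Section 2.1, we construct $C$ chains for which every coupling exceeds $\mathbf G_t^*$ at some time by a factor $(\frac1{16}-o(1))\log^2C$.
2. In Section 2.2, we construct for arbitrary chains a coupling within a factor $(\frac1{16}+o(1))\log^2C$ of $\mathbf G_t^*$ at all times.
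3. In Section 3, we show that neither reversibility nor extra time removes the loss.

The order $\log^2C$ comes from a connection with the group Steiner tree problem [5, 6]. Section 4 explains which ideas we take from that literature.

## 2 Simultaneous Multi-Marginal Coupling

Let $\kappa$ be a Markov kernel on a standard Borel space $\mathcal X$, and let $P^i$ be the law of the trajectory started at $x^i$, for $i=1,\dots,C$. A *path coupling* is any joint law of trajectories $X^i\sim P^i$. As in Griffeath's theorem, the joint process need not be Markov.

**Problem setup.** Write $G_t=|\{X_t^1,\dots,X_t^C\}|$. Following [4], let $\mathbf G_t^*$ be the infimum of the expected number of distinct values over all couplings of the measures $\kappa^t(\cdot\mid x^i)$. We study

$$
\rho(C)=\sup_{\kappa,\,x^1,\dots,x^C}\ \inf_{\text{path couplings}}\ \sup_{t\ge0}\ \frac{\mathbb E[G_t]}{\mathbf G_t^*}.
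$$

The two-chain theorem gives $\rho(2)=1$.

Our upper bound is stronger than this definition requires, in two ways. First, it credits only permanent merges: it controls the number $\bar G_t\ge G_t$ of distinct futures $(X_s^i)_{s\ge t}$. Second, it compares with the max-Doeblin coefficient [7],

$$
W_t=\int\max_i\kappa^t(\mathrm dy\mid x^i).
$$

This quantity is nonincreasing in $t$ and satisfies $1\le W_t\le\mathbf G_t^*\le C$. For the middle inequality, partition $\mathcal X$ into sets $V_i$ on which the $i$th density is largest, and note that $G_t\ge\sum_i\mathbf 1\{X_t^i\in V_i\}$.

**Theorem 2.1.** *As $C\to\infty$,*

$$
\rho(C)=\Big(\frac1{16}+o(1)\Big)\log^2C .
$$

*More precisely, for every $\varepsilon>0$ and all sufficiently large $C$:*

*(a) There are a finite chain and $C$ starting states such that every path coupling has $\mathbb E[G_t]\ge\frac{1-\varepsilon}{16}(\log^2C)\,\mathbf G_t^*$ for some $t$.*

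*(b) For every kernel and every $C$ starting states, some path coupling has $\mathbb E[\bar G_t]\le\frac{1+\varepsilon}{16}(\log^2C)\,W_t$ for all $t$.*

The first example below shows the conflict between times in its simplest form. The second shows why general path couplings are needed.

**Example 1.** Take three chains. From $x^i$, move uniformly to one of $a_{ij},a_{ik},s_i$, where $\{i,j,k\}=\{1,2,3\}$ and $a_{ij}=a_{ji}$. Each $a_{ij}$ leads to a common absorbing state, and each $s_i$ is absorbing. Matching a uniformly chosen pair gives $\mathbf G_1^*\le2$. Sending all three chains to the common state together gives $\mathbf G_2^*\le5/3$. If $J$ chains visit their states $s_i$, then $G_1+G_2\ge3+J$. Since $\mathbb E[J]=1$, we get $\rho(3)\ge4/(2+\frac53)=12/11$.

**Example 2.** Let $p\ge C$ be prime. Chain $i$ moves to a uniform line of slope $i$ in $\mathbb F_p^2$, and then to a uniform point on that line. Then $\mathbf G_2^*=1$. Under a coupled kernel on $\mathcal X^C$, two given chains agree at time 2 with probability at most $1/p$, because their lines share only one point. Letting $p\to\infty$ shows that the worst-case ratio for coupled kernels is $C$.

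### 2.1 Lower Bound with Planted Partitions

The hard chain jumps from $x^i$ to a random leaf of a forest and then walks to the root. As in Halperin et al. [6], the leaves available to a chain are those that survive a percolation. We correlate the trees so that every generation splits into small classes with exactly one survivor each. This makes each single time easy. We then show that these correlations are of little use to a coupling that must visit few trees.

**The gadget.** Fix integers $2\le a<b$ and put $d=b!$. Let $T$ be the $d$-ary tree with levels $a,\dots,b$, whose root $o$ is at level $a$. Open $o$ with probability $1/a$. Each open vertex at level $j<b$ independently opens a uniformly chosen set of $dj/(j+1)$ of its children.

All probabilities are rational, so this experiment can be realized on a finite set $\Sigma$ with the uniform measure. Let $A_v\subset\Sigma$ be the event that $v$ is open. Then $\Pr(A_v)=1/j$ at level $j$.

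For a nonempty set $F$ of leaves with $n_j$ ancestors at level $j$, define

$$
c(F)=\frac1a+\sum_{j=a}^{b-1}\frac{n_{j+1}-n_j}{j}=\sum_{j=a+1}^{b}w_j\frac{n_j}{j}. \tag{1}
$$

Here $w_j=1/(j-1)$ for $j<b$ and $w_b=b/(b-1)$, so $\sum_jw_j\le1+\ln b$. Throughout, a vertex counts as its own ancestor.

**Lemma 2.2 (Variance versus Size).** *For every $\epsilon\in(0,\frac15]$, we can choose $a,b$ with $\ln b\ge1/\epsilon$ such that, for every nonempty $F$ and every probability vector $\theta$ on $F$,*

$$
c(F)\cdot\operatorname{Var}\Big(b\sum_{z\in F}\theta_z\mathbf 1_{A_z}\Big)\ge\frac{1-\epsilon}{2}\log^2b .
$$

The proof is in Appendix A.1. Fix such a gadget.

**The forest.** Let $\mathfrak S$ be the permutation group of $\Sigma$, let $H\ge1$, and let $D$ be a multiple of $|\Sigma|$. An *address* is either empty or a sequence

$$
\alpha=(y_1,z_1,\dots,y_h,z_h),\qquad 1\le h\le H,
$$

where each $y_g\in[D]$, the vertices $z_1,\dots,z_{h-1}$ are leaves of $T$, and $z_h$ is any vertex of $T$. Its *rank* is $(h,j)$, where $j$ is the level of $z_h$. Its parent is obtained by replacing $z_h$ by its parent in $T$, or by deleting $(y_h,z_h)$ if $z_h=o$.

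The states of the forest are the pairs $(e,\alpha)$ with $e=(e_1,\dots,e_H)\in\mathfrak S^H$. There is one tree for each $e$. Call a state a *junction of depth $h$* if its rank is $(h,b)$, and regard the roots as junctions of depth 0. The junctions of depth $H$ are called *terminals*.

For each vertex $v$ of $T$ at level $j$, fix a cyclic subgroup $\mathfrak C_v\le\mathfrak S$ of order $j$ such that the sets $\tau^{-1}A_v$, $\tau\in\mathfrak C_v$, partition $\Sigma$. This is possible because $|A_v|=|\Sigma|/j$. The *key* of a junction $(e,\alpha)$ of depth $h$ consists of its address and $h$ cosets:

$$
(\alpha,\ \mathfrak C_{z_1}e_1,\dots,\mathfrak C_{z_h}e_h).
$$

A *labelling* assigns to each key of depth less than $H$ a word in $\Sigma^D$ in which all letters occur equally often. It determines the open states as follows. All roots are open. If $(e,\alpha)$ is a junction of depth $h-1$ whose key carries the word $(\zeta_y)_{y\in[D]}$, then

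$$
(e,\alpha,y,v)\text{ is open}\iff(e,\alpha)\text{ is open and }e_h(\zeta_y)\in A_v .
$$

**The chain.** Given $C$ labellings, add starting states $x^1,\dots,x^C$. From $x^i$, jump to a uniform terminal among those open under the $i$th labelling. From any other state, move to the parent, with the roots absorbing.

The chains reach the roots at time $t_{\max}=H(b-a+1)+1$. Put $B_t=jb^{h-1}$ if the rank occupied at time $t$ is $(h,j)$, and put $B_{t_{\max}}=1$.

**Lemma 2.3 (Single Times).** *For any labellings, $\mathbf G_t^*\le B_t$ for $1\le t\le t_{\max}$.*

For a set $L$ of terminals, let $N_t(L)$ be the number of its ancestors in the generation occupied at time $t$.

**Lemma 2.4 (Extinction).** *For all sufficiently large $H$, there are weights $\omega_t\ge0$ with*

$$
\sum_{t=1}^{t_{\max}}\omega_t\le(1+5\epsilon)\frac{4\ln2}{H\log b}
$$

*and the following property. If a nonempty set $L$ of terminals meets at most $H^4$ trees, then under a uniformly random labelling,*

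$$
\Pr(\text{no element of }L\text{ is open})\ge\exp\Big(-\sum_t\omega_t\frac{N_t(L)}{B_t}\Big)-\frac{H|L|^2}{D}.
$$

These lemmas are proved in Appendices A.2 and A.3. A union bound over $L$ then gives Theorem 2.1(a); see Appendix A.4.

### 2.2 Upper Bound via Backward Branching

We generate a shared forest of candidate trajectories, starting from their distant futures. Each chain follows a candidate backward in time for as long as it can, and samples the rest on its own. The resulting marginals are biased, and a second, much smaller forest corrects them exactly.

**Levels.** Put $n=\lceil\log C\rceil$ and fix a *phase* $V\in[1,2]$. Define

$$
t_k=\min\{t:W_t\le V2^k\},\qquad k=0,\dots,n,
$$

with $\min\emptyset=\infty$ and $t_{-1}=\infty$. Thus $t_{-1}\ge t_0\ge\dots\ge t_n=0$.

Let $\Omega_k$ be the space of futures $(x_s)_{s\ge t_k}$, which is a single point if $t_k=\infty$. Let $P_k^i$ be the projection of $P^i$ to $\Omega_k$, and let $m_k=\max_iP_k^i$, with the maximum taken over densities. By the Markov property, the total mass $|m_k|$ is $W_{t_k}$ when $t_k$ is finite, and it is 1 otherwise. Hence

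$$
|m_k|\le V2^k\qquad(k\ge0). \tag{2}
$$

The future from time $t$ is determined by the projection to level $k_V(t)=\min\{k\ge0:W_t\le V2^k\}$. For a uniform phase,

$$
\mathbb E\big[2^{k_V(t)}\big]=W_t,\qquad\mathbb E[1/V]=\ln2. \tag{3}
$$

Indeed, if $W_t=2^kw$ with $1\le w<2$, then $k_V(t)$ equals $k+1$ with probability $w-1$ and equals $k$ with the remaining probability.

**Backward trees.** Take finite measures $\mu_k$ with the same null sets as $m_k$, and let $\mu_{-1}$ be the unit mass. By disintegration, $\mu_{k+1}=\mu_k\Lambda_k$ for a kernel $\Lambda_k(v,\cdot)$ supported on the points projecting to $v$.

Start with one particle at level $-1$. Particles reproduce independently, and at each level we use one of two rules:

- In a *Poisson step*, the children of $v$ form a Poisson process with intensity $\Lambda_k(v,\cdot)$. Put $\gamma_k=1$.
- In a *binary step*, available when $\Lambda_k$ has total mass 2, the particle has two independent children with law $\Lambda_k(v,\cdot)/2$. Put $\gamma_k=1/4$.

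In either case, the particles at level $k$ have intensity $\mu_k$. Write $q_k^i=\mathrm dP_k^i/\mathrm d\mu_k$.

**Lemma 2.5 (Survival).** *Suppose that $q_j^i\le\bar q$ for all $j$ and that $0<\eta\le1/\bar q$. Mark each particle $v$ at level $k$ independently with probability $\eta q_k^i(v)$. The probability $s$ that some particle is marked satisfies*

$$
\frac1s\le\frac1\eta+(1+\eta\bar q)\sum_{j=-1}^{k-1}\gamma_j\,\mathbb E_{P^i}[q_j^i].
$$

To make this small for all chains and all levels at once, we use long runs of binary steps separated by single Poisson steps. On each run, the proposal is essentially a weighted version of the barycenter proposal of [4].

**Lemma 2.6 (Weighted Barycenter Proposals).** *Let $\epsilon=1/\ell$ for an integer $\ell\ge5$, let $\eta=n^{-1/2}$, and suppose that $n$ is sufficiently large in terms of $\epsilon$. For every phase $V$, there is a backward tree with $|\mu_k|=2^k$ and $\eta q_k^i\le1$ such that, for all $i$ and all $0\le k\le n$, the probability in Lemma 2.5 satisfies*

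$$
s\ge\frac{4}{V(k+6\epsilon n)}.
$$

**Algorithm 1: Provisional trajectories.**

1. Grow $N=\lceil(1+6\epsilon)^2n^2/16\rceil$ independent trees from Lemma 2.6, with independent uniform phases.
2. Chain $i$ marks each particle $v$, at each level $k\ge0$, independently with probability $\eta q_k^i(v)$.
3. Chain $i$ selects one of its marked particles of largest level. It completes this future to a trajectory $Y^i$ using the conditional law under $P^i$. If it marked nothing, it draws $Y^i\sim P^i$.

The bias of Algorithm 1 is removed by the next lemma, whose cost is only logarithmic in the size of the bias.

**Lemma 2.7 (Exact Correction).** *Let $Y^1,\dots,Y^C$ be jointly distributed trajectories with laws $Q^i\le MP^i$. There is a path coupling $X$ such that, for all $t$,*

$$
\mathbb E[\bar G_t(X)]\le\mathbb E[\bar G_t(Y)]+4\big\lceil(n+2)\ln(2M)\big\rceil W_t .
$$

Appendix B proves these three lemmas. It also shows that Algorithm 1 has $\mathbb E[\bar G_t(Y)]\le(N+2)W_t$ and $M=O(n^3)$, which gives Theorem 2.1(b).

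## 3 Metropolis–Hastings Chains

The chain in Section 2.1 is irreversible, and its benchmark changes at every step. Neither feature is responsible for the loss.

**Theorem 3.1.** *Let $\varepsilon>0$, let $C$ be sufficiently large, and let $\phi:\mathbb N\to\mathbb N$ satisfy $\phi(t)\ge t$. There are a finite Metropolis–Hastings kernel with strictly positive entries and $C$ starting states such that every path coupling has, for some $t$,*

$$
\mathbb E[G_{\phi(t)}]\ge\frac{1-\varepsilon}{16}(\log^2C)\,\mathbf G_t^* .
$$

The proof, in Appendix C, slows the chain down and approximates it using a steep target. With $\phi(t)=t$, it shows that the constant $1/16$ is also sharp within the class of ergodic Metropolis–Hastings chains.

## 4 Related Work

**Multi-marginal coupling.** The single-time objective is that of Phan et al. [4]. Makur and Singh [7] study the same minimization on finite spaces and give a condition under which the max-Doeblin coefficient is attained. Wilson [8] considers the image size of couplings of translates. Angel and Spinka [9] control all pairwise disagreement probabilities at once.

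**Coupling at several times.** Beyond the two-chain theory [1–3], Makur and Singh [7, Theorem 5] show that the probability of full agreement can be maximized simultaneously for a pair of variables and for its first coordinate. Example 1 shows that the cluster count behaves differently. Li and Anantharam [10] construct a grand coupling of one-dimensional Brownian motions that is nearly maximal for every pair.

**Group Steiner trees.** Choosing one leaf per chain while paying for the ancestors is a group Steiner problem, and the numbers $W_t$ play the role of a fractional solution. The second-moment selection in Lemma 2.7 is a Poisson version of the rounding of Garg, Konjevod and Ravi [5]. Halperin et al. [6] proved an $\Omega(\log^2C)$ integrality gap for $C$ groups, using percolation and a union bound. We borrow that strategy.

These results suggest the order $\log^2C$ relative to $W_t$. An integrality gap does not lower-bound $\rho(C)$, however, because $\mathbf G_t^*$ is itself an optimum over couplings and can be much larger than $W_t$. The planted partitions address this point. To our knowledge, the comparison with $\mathbf G_t^*$ and the matching leading constants are new.

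Our variance and survival estimates follow the relation between percolation and conductance due to Lyons [11] and sharpened by Marchal [12]. The treatment of correlated trees in Appendix A.3 adapts the halving argument of online learning [13].

## 5 Conclusion

For the cluster count, the maximal coupling theorem extends to $C$ chains with a worst-case loss of $(\frac1{16}+o(1))\log^2C$. The result is asymptotic and concerns existence. The upper bound uses conditional laws of whole trajectories, and we make no claim about running time. The lower bound uses specially designed targets. The exact value of $\rho(3)$, and conditions on a target that make the loss bounded, remain open.

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 2.2

Write $j(z,z')$ for the level of the last common ancestor of two leaves. If $z\ne z'$, $j=j(z,z')$ and $p=j/(j+1)$, then

$$
\Pr(A_z\cap A_{z'})=\frac1j\cdot p\,\frac{pd-1}{d-1}\cdot\Big(\frac{j+1}{b}\Big)^2\ge\Big(1-\frac1a\Big)\frac{j}{b^2},
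$$

because $pd\ge a$. The final bound also holds when $z=z'$, with $j=b$.

Put $S=b\sum_z\theta_z\mathbf 1_{A_z}$ and $\mathcal E=\sum_{z,z'}\theta_z\theta_{z'}j(z,z')$. The variable $S$ has mean 1 and vanishes outside $A_o$, so Cauchy–Schwarz gives $1\le\mathbb E[S^2]/a$. Therefore

$$
\operatorname{Var}(S)\ge(1-1/a)\,\mathbb E[S^2]\ge(1-1/a)^2\mathcal E. \tag{4}
$$

In the subtree spanned by $F$, resolve each vertex with $k$ children into $k-1$ binary splits at the same level. There are $n_{j+1}-n_j$ splits at level $j$. Let $\theta',\theta''$ denote the masses on the two sides of a split. Each pair of distinct leaves is separated by exactly one split, so

$$
\mathcal E=\sum_{\text{splits}}2j\theta'\theta''+b\sum_z\theta_z^2,
\qquad
c(F)=\frac1a+\sum_{\text{splits}}\frac1j .
$$

The entropy in bits of a Bernoulli$(p)$ variable is at most $2\sqrt{p(1-p)}$; see [14]. The chain rule for entropy and Cauchy–Schwarz now give

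$$
\log\frac b{\mathcal E}\le-\log\sum_z\theta_z^2\le\sum_z\theta_z\log\frac1{\theta_z}
\le\sum_{\text{splits}}2\sqrt{\theta'\theta''}\le\sqrt{2\mathcal E\,c(F)} .
$$

If $\mathcal E\ge a\log^2b$, then $\mathcal E\,c(F)\ge\log^2b$ directly. Otherwise, the left side of the display is at least $\log b-\log(a\log^2b)$. For fixed $a$, we thus have $\mathcal E\,c(F)\ge(\frac12-o(1))\log^2b$ as $b\to\infty$, uniformly in $F$ and $\theta$. Choose $a$ large, then $b$ large, and apply (4). ∎

### A.2 Proof of Lemma 2.3

Fix a labelling. The parent of an open state is open. An open nonterminal junction has exactly $D/a$ open children, because its word is balanced. An open state of rank $(h,j)$ with $j<b$ has exactly $dj/(j+1)$ open children. Hence at each time the chain is uniform on the open states of the current generation.

Partition the states of rank $(h,j)$ into classes. The class of $(e,\alpha)$ is obtained by replacing $e_g$ with $\tau_ge_g$, where $\tau_g\in\mathfrak C_{z_g}$, for $g=1,\dots,h$. Each class has $jb^{h-1}$ members.

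All members of a class have the same keys at depths $0,\dots,h-1$. They therefore consult the same letters $\zeta^{(1)},\dots,\zeta^{(h)}$. For each $g$, exactly one $\tau_g$ satisfies $\tau_ge_g(\zeta^{(g)})\in A_{z_g}$. Thus

$$
\text{every class has exactly one open member, under every labelling.} \tag{5}
$$

Choose a class uniformly and give each chain its own open member. By (5), this couples the correct marginals using at most $B_t$ values. At time $t_{\max}$ all the marginals are equal. ∎

### A.3 Proof of Lemma 2.4

We first turn Lemma 2.2 into a change of measure on one gadget. Set $c(\emptyset)=0$ and

$$
\beta=\frac{4(1+\epsilon)}{(1-\epsilon)\log^2b}.
$$

**Lemma A.1.** *There are positive constants $K,r_0$ and $\beta'\ge\beta$, depending only on $\epsilon$ and the gadget, with the following property. For every set $F$ of leaves and every $r>0$, some probability density $f$ on $\Sigma$ satisfies:*

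1. *$r^2\,\mathbb E[f\mathbf 1_{A_z}]\le(r-1)_+^2/b$ for all $z\in F$;*
2. *$r^2f\le(r+K)^2$;*
3. *$r^2\,\mathbb E[f\ln f]\le\beta'c(F)$, and $\beta'$ can be replaced by $\beta$ if $r\ge r_0$.*

*Proof.* For $F=\emptyset$, take $f=1$. Otherwise, choose $\theta$ to minimize the variance of $S=b\sum_z\theta_z\mathbf 1_{A_z}$. First-order optimality gives $\operatorname{Cov}(S,b\mathbf 1_{A_z})\ge\operatorname{Var}(S)$ for every $z\in F$. Put $\xi=(S-1)/\operatorname{Var}(S)$. There are finitely many sets $F$, so $|\xi|\le K_0$ for a common constant $K_0$.

For $r\ge r_0$, with $r_0$ sufficiently large, take $f=1-2\xi/r$. Then $b\,\mathbb E[f\mathbf 1_{A_z}]\le1-2/r$ and $0\le f\le1+2K_0/r$. Taylor expansion and Lemma 2.2 give

$$
r^2\,\mathbb E[f\ln f]\le\frac{1+\epsilon}{2}\,r^2\,\mathbb E[(f-1)^2]=\frac{2(1+\epsilon)}{\operatorname{Var}(S)}\le\beta c(F).
$$

For $r<r_0$, take $f=\mathbf 1_{\Sigma\setminus A_o}/(1-1/a)$. This density vanishes on every $A_z$ and is at most 2. Also $\mathbb E[f\ln f]\le1\le a\,c(F)$. All claims follow with $K=\max(K_0,r_0)$ and $\beta'=\max(\beta,ar_0^2)$. ∎

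**Independent letters.** The event in Lemma 2.4 depends on a fixed set of letters, with at most $|L|$ at each depth. Any $k$ letters of a uniform balanced word form a sample without replacement from $D$ objects. Their law is within $k^2/D$ in total variation of that of independent letters. At an additive cost of $H|L|^2/D$, we may therefore assume that all letters are independent and uniform.

**A recursion.** To a junction $(e,\alpha)$ of depth $h$, associate the *node* $(\alpha,s)$, where $s=(e_1,\dots,e_h)$. The key of a junction, and whether it is open, depend only on its node. We retain only nodes of ancestors of $L$. They form a tree with a single root.

Write $\mathbf v_{y,z,\sigma}=((\alpha,y,z),s\sigma)$ for the children of $\mathbf v=(\alpha,s)$. Define $u=\infty$ at depth $H$, and at smaller depths define

$$
u(\mathbf v)=-\sum_y\ln\mathbb E\exp\Big(-\sum_{z,\sigma}u(\mathbf v_{y,z,\sigma})\,\mathbf 1\{\sigma(\zeta)\in A_z\}\Big). \tag{6}
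$$

Here $\zeta$ is uniform on $\Sigma$, the sums run over retained children, and $0\cdot\infty=0$.

By the argument for (5), which does not use balance, distinct open nodes of the same depth have distinct keys. Their words are therefore independent given the words at smaller depths. Backward induction shows that, given the words at depths less than $h$, no element of $L$ is open with probability $\prod e^{-u(\mathbf v)}$, the product being over the open nodes of depth $h$. The probability we want is thus $e^{-u(\text{root})}$.

**Halving.** Let $m(s)$ be the number of trees met by $L$ whose index $e$ begins with $s$. For a node $\mathbf v=(\alpha,s)$, put

$$
r(\mathbf v)=\big(H-|s|-(K+1)\log m(s)\big)_+ .
$$

Let $\beta_h=\beta$ for $h\le H-\sqrt H$, and let $\beta_h=\beta'$ otherwise. Since $m(s)\le H^4$, for large $H$ every node of depth $h-1$ with $h\le H-\sqrt H$ has $r(\mathbf v)\ge r_0$.

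Consider a node $\mathbf v$ of depth $h-1$ with $r=r(\mathbf v)>0$. Choose $\sigma^*$ to maximize $m(s\sigma)$. Every other $\sigma$ has $m(s\sigma)\le m(s)/2$. Consequently,

$$
r(\mathbf v_{y,z,\sigma^*})\ge(r-1)_+,
\qquad
r(\mathbf v_{y,z,\sigma})\ge r+K\quad(\sigma\ne\sigma^*). \tag{7}
$$

For each $y$, let $F_{\mathbf v,y}$ be the set of $z$ for which $\mathbf v_{y,z,\sigma^*}$ is retained, and take the corresponding $f$ from Lemma A.1. For any density $\tilde f$ and any $Z\in[0,\infty]$, Jensen's inequality gives

$$
-\ln\mathbb E[e^{-Z}]\le\mathbb E[\tilde fZ]+\mathbb E[\tilde f\ln\tilde f].
$$

Apply this to the $y$th term of (6), with $\tilde f(\zeta)=f(\sigma^*(\zeta))$. Use property 1 for the children with $\sigma=\sigma^*$ and property 2 for the others. With (7) and property 3, we obtain

$$
r(\mathbf v)^2u(\mathbf v)\le\frac1b\sum_{\mathbf w\text{ child of }\mathbf v}r(\mathbf w)^2u(\mathbf w)+\beta_h\sum_yc(F_{\mathbf v,y}). \tag{8}
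$$

A child with $r(\mathbf w)=0$ has probability zero of being open under $\tilde f$, so it contributes nothing even when $u(\mathbf w)=\infty$. Inequality (8) is trivial when $r(\mathbf v)=0$.

**Summation.** Iterate (8) from the root. We have $r=0$ at depth $H$, and $r(\text{root})\ge R:=H-4(K+1)\log H$. For fixed $h$ and $j$, the level-$j$ ancestors of the sets $F_{\mathbf v,y}$, over all $\mathbf v$ and $y$, correspond to distinct ancestors of $L$ of rank $(h,j)$. By (1),

$$
u(\text{root})\le\sum_t\omega_t\frac{N_t(L)}{B_t},
$$

where $\omega_t=\beta_hw_j/R^2$ if time $t$ has rank $(h,j)$ with $j>a$, and $\omega_t=0$ otherwise. Finally, for large $H$,

$$
\sum_t\omega_t\le\frac{\big(\beta H+\beta'(\sqrt H+1)\big)(1+\ln b)}{R^2}\le(1+5\epsilon)\frac{4\ln2}{H\log b}.
$$

Here we used $1+\ln b\le(1+\epsilon)\ln b$ and $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon$. ∎

### A.4 Proof of Theorem 2.1(a)

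Keep $\epsilon$ and the gadget fixed, and let $C\to\infty$. Put

$$
H=\Big\lfloor\frac{\log C}{2\log b}\Big\rfloor,\qquad D=|\Sigma|\,C^3,
$$

so that $B_1=b^H\le\sqrt C$. Call a nonempty set $L$ of terminals *cheap* if

$$
N_{t_{\max}}(L)\le H^4,\qquad|L|\le H^4B_1,\qquad\sum_t\omega_t\frac{N_t(L)}{B_t}\le\Big(\frac12-\epsilon\Big)\ln C. \tag{9}
$$

By Lemma 2.4, a random labelling opens no element of a given cheap set with probability at least $\frac12C^{-1/2+\epsilon}$. The probability that each of $C$ independent labellings opens some element of it is therefore at most $\exp(-\frac12C^{1/2+\epsilon})$.

There are $(|\mathfrak S|Dd^{b-a})^H=e^{O(H^2)}$ terminals, and hence at most $\exp(O(H^6\sqrt C))$ cheap sets. By the union bound, we can fix $C$ labellings so that every cheap set has no open element under at least one of them.

Take any path coupling of the resulting chains. The set $L=\{X_1^1,\dots,X_1^C\}$ is almost surely not cheap, and $G_t=N_t(L)$. Put

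$$
\lambda=\max_{1\le t\le t_{\max}}\mathbb E[G_t]/B_t .
$$

If $\lambda\le H^3$, Markov's inequality shows that the first two conditions in (9) hold with probability at least $1-2/H$. On that event the third must fail, so

$$
\lambda\sum_t\omega_t\ge\Big(1-\frac2H\Big)\Big(\frac12-\epsilon\Big)\ln C .
$$

For large $C$ we have $\sum_t\omega_t\le(1+6\epsilon)\,8\ln2/\log C$. Therefore

$$
\lambda\ge\Big(1-\frac2H\Big)\frac{1-2\epsilon}{1+6\epsilon}\cdot\frac{\log^2C}{16}. \tag{10}
$$

For large $C$, (10) also holds when $\lambda>H^3$. Choose $\epsilon$ small and apply Lemma 2.3. ∎

## B Proofs for the Upper Bound

Let $R$ be a trajectory law with $R\ll m_n$, and put $q_k=\mathrm dR_k/\mathrm d\mu_k$. Disintegration gives, for $f\ge0$ and $\mu_k$-almost every $v$,

$$
\int q_{k+1}(w)f(w)\,\Lambda_k(v,\mathrm dw)=q_k(v)\,\mathbb E_R[f\mid v]. \tag{11}
$$

The conditioning is on the projection to level $k$. The right side is zero where $q_k(v)=0$.

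### B.1 Proof of Lemma 2.5

Take $R=P^i$. Let $s_j(v)$ be the probability that a level-$j$ particle at $v$ has a marked descendant at level $k$. By (11), the expected number of such descendants is $\eta q_j(v)$, so $s_j\le\eta q_j$.

Put $u_j=s_j/q_j$ where $q_j>0$, and put $\bar u=\mathbb E_R[u_{j+1}\mid v]\le\eta$. The expected number of children of $v$ with a marked descendant is $q_j\bar u$. For a Poisson step,

$$
s_j=1-e^{-q_j\bar u}\ge\frac{q_j\bar u}{1+q_j\bar u}.
$$

For a binary step,

$$
s_j=1-\Big(1-\frac{q_j\bar u}2\Big)^2=q_j\bar u\Big(1-\frac{q_j\bar u}4\Big).
$$

Since $q_j\bar u\le\eta\bar q\le1$, backward induction gives $u_j>0$ almost surely under $R$, and in both cases

$$
\frac1{u_j}\le\frac1{\bar u}+(1+\eta\bar q)\gamma_jq_j
\le\mathbb E_R\Big[\frac1{u_{j+1}}\Bigm|v\Big]+(1+\eta\bar q)\gamma_jq_j .
$$

Take expectations and sum over $j$, using $u_k=\eta$ and $u_{-1}=s$. ∎

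### B.2 Proof of Lemma 2.6

Divide the levels $0,\dots,n$ into consecutive runs of length $\ell$, the last possibly shorter. We use binary steps inside runs, and Poisson steps from the root and between runs.

Consider a run $I$ with last level $l$. Taking $\gamma_l=1$, we have $\sum_{j\in I}\gamma_j\le(\ell+3)/4$. For a probability vector $\pi$ on $[C]$, define a probability measure on $\Omega_l$ by

$$
\nu^\pi=(1-\epsilon)\sum_i\pi_iP_l^i+\epsilon\,\frac{m_l}{|m_l|}.
$$

Write $\nu_j^\pi$ for its projections. For a second probability vector $\pi'$, put

$$
\Phi(\pi,\pi')=\sum_i\pi_i'\sum_{j\in I}\gamma_j2^{-j}\int\frac{\mathrm dP_j^i}{\mathrm d\nu_j^\pi}\,\mathrm dP_j^i .
$$

The density ratios are at most $|m_l|/\epsilon$. The function $\Phi$ is continuous, convex in $\pi$ and linear in $\pi'$. For nonnegative numbers $p_i$, we have $\sum_i\pi_i'p_i^2\le(\max_ip_i)\sum_i\pi_i'p_i$. Applying this to the densities and using (2) gives

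$$
\Phi(\pi',\pi')\le\frac1{1-\epsilon}\sum_{j\in I}\gamma_j2^{-j}|m_j|
\le\frac{V(\ell+3)}{4(1-\epsilon)}\le(1+5\epsilon)\frac{V\ell}{4}.
$$

By the minimax theorem, a minimizer $\pi$ of $\max_{\pi'}\Phi(\pi,\pi')$ satisfies the same bound for every $\pi'$. Set $\mu_j=2^j\nu_j^\pi$ for $j\in I$. Binary steps are then available inside $I$. For every $i$,

$$
\sum_{j\in I}\gamma_j\,\mathbb E_{P^i}[q_j^i]\le(1+5\epsilon)\frac{V\ell}4,
\qquad q_j^i\le\bar q:=\ell2^\ell .
$$

For large $n$, we have $\eta\bar q\le1$. The levels $0,\dots,k-1$ meet at most $k/\ell+1$ runs, so Lemma 2.5 yields

$$
\frac1s\le\sqrt n+\Big(1+\frac{\bar q}{\sqrt n}\Big)\Big(1+(1+5\epsilon)\frac{V(k+\ell)}4\Big)\le\frac V4(k+6\epsilon n)
$$

once $n$ is large in terms of $\epsilon$.

The construction depends on $V$ only through $(t_0,\dots,t_n)$, which takes countably many values. It can therefore be chosen measurably in $V$. ∎

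### B.3 Proof of Lemma 2.7

Put $N'=\lceil(n+2)\ln(2M)\rceil$ and $\delta=(1-\frac1{n+2})^{N'}\le1/(2M)$. Then

$$
R^i=\frac{P^i-\delta Q^i}{1-\delta}
$$

is a probability measure with $R^i\le2P^i$.

Grow a backward tree with phase $V=1$, intensities $\mu_k=2m_k$ for $k\ge0$, and only Poisson steps. Fix $i$ and put $q_k=\mathrm dR_k^i/\mathrm d\mu_k\le1$. Mark each level-$n$ particle with probability $q_n$. If there are marked particles, select one uniformly.

The Mecke formula [15, Theorem 4.1] states that a Poisson process $\Pi$ of intensity $\mu$ satisfies

$$
\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb E f(x,\Pi+\delta_x)\,\mu(\mathrm dx)\qquad(f\ge0).
$$

Applying it at each level shows that the selected trajectory has the subprobability law

$$
\psi(x)\,R^i(\mathrm dx),\qquad\psi(x)=\mathbb E\Big[\frac1{1+Z_x}\Big].
$$

Here $Z_x$ counts the marked particles in independent fresh trees grown from the $n+1$ projections of $x$ to levels $-1,\dots,n-1$. By (11), $\mathbb E[Z_x]=\sum_{k=-1}^{n-1}q_k(x)\le n+1$. Jensen's inequality gives $\psi\ge1/(n+2)$.

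Accept the selected trajectory with probability $1/((n+2)\psi(x))$. The accepted trajectory then has subprobability law exactly $R^i/(n+2)$.

All chains share $N'$ independent such trees, independent of $Y$. Let $X^i$ be the first trajectory accepted by chain $i$, or $Y^i$ if it accepts none. Its law is $(1-\delta)R^i+\delta Q^i=P^i$.

The future from time $t$ of any accepted trajectory is determined by its ancestor at level $k=k_1(t)$. Each tree has on average $2|m_k|\le2^{k+1}\le4W_t$ particles at that level. This proves the bound. ∎

### B.4 Proof of Theorem 2.1(b)

**Bias.** In Algorithm 1, imagine completing every particle marked by chain $i$. For each tree and each level, the completed trajectories have intensity $\eta P^i$. The output is one of these trajectories or an independent sample from $P^i$. Its law therefore satisfies $Q^i\le MP^i$ with $M=1+N(n+1)$.

**Number of futures.** Fix $t$ and put $k=k_1(t)=\lceil\log W_t\rceil$. Note that $k\ge k_V(t)$ for every phase.

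A chain that marks a particle at level $k$ selects a particle at level at least $k$. Its future from time $t$ is determined by the ancestor of that particle at level $k_V(t)$, where $V$ is the phase of its tree. By (3), the expected total number of particles at these levels is $NW_t$.

By Lemma 2.6 and (3), a given chain marks no particle at level $k$ with probability at most

$$
\exp\Big(-\frac{4N\ln2}{k+6\epsilon n}\Big)\le2^{-(n-k)} .
$$

The inequality follows from $4(k+6\epsilon n)(n-k)\le(1+6\epsilon)^2n^2\le16N$. The expected number of such chains is at most $C2^{k-n}\le2^k\le2W_t$. Counting each of them as a separate future gives

$$
\mathbb E[\bar G_t(Y)]\le(N+2)W_t .
$$

Lemma 2.7 now gives one path coupling that satisfies, for all $t$,

$$
\mathbb E[\bar G_t]\le\Big(\frac{(1+6\epsilon)^2}{16}n^2+O(n\log n)\Big)W_t .
$$

Choose $\epsilon$ small and then $C$ large. ∎

## C Proof of Theorem 3.1

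Start with the chain of Appendix A.4, choosing the parameters so that the right side of (10) exceeds $\frac{1-\varepsilon/2}{16}\log^2C$. Put $s_1=1$, $s_{t+1}=\phi(s_t)+1$ and $S=\phi(s_{t_{\max}})$.

Attach a clock that runs from 0 to $S$. Hold the state formerly visited at time $t$ during the times $s_t,\dots,\phi(s_t)$, and make the states with clock value $S$ absorbing. Call the resulting kernel $\kappa_0$ and its finite state space $\mathcal X$. For this chain, $\mathbf G_{s_t}^*\le B_t$. Moreover, (10) applies to $\max_t\mathbb E[G_{\phi(s_t)}]/B_t$ under every path coupling.

For $0<\delta<1$, let $\kappa_\delta$ be the Metropolis–Hastings kernel with proposal and target

$$
k(y\mid x)=(1-\delta)\kappa_0(y\mid x)+\frac\delta{|\mathcal X|},
\qquad
\pi(x)\propto\Big(\frac{|\mathcal X|}\delta\Big)^{\operatorname{clock}(x)}.
$$

All entries of $\kappa_\delta$ are positive. A move of $\kappa_0$ either stays put or advances the clock by one, so its acceptance ratio is at least 1. Hence $\kappa_\delta\ge(1-\delta)\kappa_0$, and the laws of the first $S$ steps under the two kernels are within $\delta S$ in total variation.

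By gluing a maximal coupling to each coordinate, any coupling for one kernel yields a coupling for the other, changing each $\mathbb E[G_t]$ with $t\le S$ by at most $C\delta S$. In particular, each $\mathbf G_t^*$ with $t\le S$ changes by at most this amount. Since $B_t\ge1$, taking $\delta$ sufficiently small proves the theorem. ∎
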